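# How Often Must an Optimal Estimator Hallucinate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Hu, Zhang, Song and Liu state two main results on $\delta$-hallucination: loss-minimizing estimators can hallucinate, and they do so with probability above an explicit product. We prove the first result and its extensions at full strength in a few lines. The second is false when its undefined factor is read off its proof. We show that it becomes true, under the same hypotheses, once each factor is multiplied by $2\sqrt3-3$, and that no larger constant works. The proof needs one counting argument and one use of the Paley–Zygmund inequality.

## 1 Introduction

An estimator *$\delta$-hallucinates* when its output has density at most $\delta$ under every latent state of the target. Liu et al. [1] introduce this notion to separate small loss from plausible output. Quadratic loss selects the mean, and a mean of plausible answers need not be plausible.

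Their argument has two parts. An existence theorem [1, Theorem 5.1] supplies targets on which the optimal estimator hallucinates. A lower bound [1, Theorem 6.1] draws the $N$ conditional means independently and asserts that the hallucination probability satisfies

$$P_H^\delta>\prod_{i=1}^N P_iK_i. \tag{1.1}$$

Here $K_i$ is an inverse kurtosis. The statement leaves $P_i$ undefined, so we take it from the proof (Definition 6.2).

We do not prove (1.1) in general, because it is false. We prove it with the best possible constant in each factor. The idea is to look at the *spread* of the conditional means. If one mean is close to the estimate, moving that mean away increases the spread. A configuration of maximal spread therefore hallucinates, and a polynomial turns this observation into a count.

**Contributions.**

- **Existence by Symmetry.** One construction gives the existence theorem and its near-optimal, multi-input and hinted versions, with no density estimates.
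- **A Short Proof of the Sharp Lower Bound.** Under the hypotheses of [1], in any dimension, we prove $P_H^\delta>\prod_i(cP_iK_i)$ with $c=2\sqrt3-3$. The argument needs no tail bound for the estimator, no tuning parameter and no common mean. For Gaussian and other symmetric unimodal priors, it yields (1.1) itself.
- **A Matching Counterexample.** Inequality (1.1) fails for an explicit scalar model with $40$ states. The same family rules out every constant above $c$.

**Organization.** Sections 3 and 4 fix the setting. Sections 5, 6 and 7 treat existence, the lower bound and sharpness. Appendix A contains all proofs.

## 2 Related Work

Several theories derive hallucination from limits on data or memory. Kalai and Vempala [2] connect it to facts seen only once. Guo and Li [3] connect it to space-efficient membership testing, and Das and Srivastava [4] to generation beyond the observed support. Aithal et al. [5] observe interpolation between modes in diffusion models.

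The closest work is [1], which supplies the model and the idea of applying the Paley–Zygmund inequality to squared distances. Its existence proofs differentiate the loss and then estimate the densities of several Gaussian mixtures. Its lower-bound proof combines the Chebyshev, Cauchy–Schwarz and Paley–Zygmund inequalities, and twice multiplies probabilities of dependent events (Remark 7.1). We know of no later proof or correction.

Our tools have earlier sources. Lemma A.1 adapts the polynomial argument of Balister, Bollobás, Lee and Narayanan for line percolation [6, Theorem 2.3]. The spread acts as a potential in the sense of Monderer and Shapley [7]. The constant $2\sqrt3-3$ appears in a one-sided fourth-moment inequality of He, Luo, Nie and Zhang [8], and Lemma A.2 is an analogue for balls. Veraar [9] shows that their constant is optimal, and our counterexample uses one of his extremal laws. We prove both lemmas from scratch.

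## 3 Preliminaries

**Notations.** We write $[N]=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$. The norm $\|\cdot\|$ is Euclidean, $B(s,\rho)$ is a closed ball, and $\operatorname{sd}$ is standard deviation. Throughout,

$$c:=2\sqrt3-3\approx0.464.$$

**Expected Quadratic Loss.** An input $X$ has a square-integrable random target $A(X)\in\mathbb R^{d_a}$. The loss of an output $a$ is

$$\mathbb E\|a-A(X)\|^2=\|a-\mathbb EA(X)\|^2+\mathbb E\|A(X)-\mathbb EA(X)\|^2.$$

Hence the unique optimal estimate is $A^*(X)=\mathbb EA(X)$.

**Paley–Zygmund Inequality.** If $T\ge0$, $0<\mathbb ET^2<\infty$ and $0\le\theta\le1$, then

$$\Pr[T>\theta\,\mathbb ET]\ge(1-\theta)^2\frac{(\mathbb ET)^2}{\mathbb ET^2}. \tag{3.1}$$

This follows by applying Cauchy–Schwarz to the right side of $(1-\theta)\mathbb ET\le\mathbb E[T\,1_{T>\theta\mathbb ET}]$.

## 4 $\delta$-Hallucination

A latent variable $Z$ has states $Z_1,\dots,Z_N$ with probabilities $p_i>0$. Given $Z=Z_i$, the target has density or mass function $f_i$ and mean $\mu_i$. Thus $A^*(X)=\sum_ip_i\mu_i$.

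**Definition 4.1 ($\delta$-Hallucination [1]).** For $\delta\in(0,1]$, put $U_i^\delta:=\{a:f_i(a)>\delta\}$. An estimator *$\delta$-hallucinates* at $X$ if its output lies in none of the sets $U_i^\delta$.

## 5 Optimal Estimators Hallucinate by Symmetry

The following theorem contains [1, Theorem 5.1].

**Theorem 5.1 (Existence of $\delta$-Hallucination).** Fix $X$, $\delta$, the weights $p_1,\dots,p_N$, a point $a_0\in\mathbb R^{d_a}$ and a radius $R\ge0$. For infinitely many laws of $(A(X),Z)$, the optimal estimate is $a_0$, every $U_i^\delta$ is nonempty, and every $f_i$ vanishes on $B(a_0,R)$. In particular, $A^*$ $\delta$-hallucinates at $X$.

*Proof.* See Appendix A.1.

The next corollary recovers the remaining existence results of [1]: its Theorem 5.2, Corollary 5.2.1, Theorem 5.3 and Theorem C.1.

**Corollary 5.2 (Extensions).** Each statement below holds for infinitely many target laws.

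1. Given $\epsilon\ge0$, every output within $\epsilon$ of $A^*(X)$ $\delta$-hallucinates.
2. Given inputs $X_1,\dots,X_S$, the optimal estimator $\delta$-hallucinates at all of them.
3. Given an $L$-Lipschitz estimator $\hat A$ and hints $h_i$, where the target at $X+h_i$ has density $f_i$, no output $\hat A(X+h_i)$ has positive density under any state.
4. For targets that are probability vectors on at least two classes, the minimizer of expected cross-entropy $\delta$-hallucinates.

*Proof.* See Appendix A.1.

## 6 Sharp Hallucination Probability Lower Bound

Now the conditional means are random and the weights remain fixed.

**Definition 6.1 (Moments and Covering Radius).** Let $r\ge0$ be a constant such that $U_i^\delta\subset B(\mu_i,r)$ almost surely for all $i$. Set

$$\sigma_i:=\mathbb E\|\mu_i-\mathbb E\mu_i\|^2\in(0,\infty),\qquad K_i:=\frac{\sigma_i^2}{\mathbb E\|\mu_i-\mathbb E\mu_i\|^4},$$

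$$d:=\Big(\sum_jp_j^2\sigma_j\Big)^{1/2},\qquad \theta_i(\alpha):=\frac{(\alpha d+r)^2}{\sigma_i}.$$

Let $P_H^\delta$ be the probability that $A^*$ $\delta$-hallucinates at $X$.

As in [1], $\sigma_i$ is a variance. Our $\sigma_i,K_i,r$ are written $\sigma_i^d,K_i^\mu,r_x$ there. The hypotheses of [1, Theorem 6.1] are the following.

**Assumption 6.1.** The vectors $\mu_1,\dots,\mu_N$ are independent and share a mean $\mu_0$. For each $i$, some $\alpha>1$ satisfies $\theta_i(\alpha)\le1$.

**Definition 6.2 (The Factor $P_i$).** Following the last steps of the proof in [1], put

$$P_i:=\max\big\{(1-\alpha^{-2})(1-\theta_i(\alpha))^2:\ \alpha>1,\ \theta_i(\alpha)\le1\big\}.$$

The maximum exists because the expression is continuous and tends to zero as $\alpha\downarrow1$.

**Theorem 6.1 (Sharp Lower Bound).** Under Assumption 6.1,

$$P_H^\delta>\prod_{i=1}^N(cP_iK_i). \tag{6.1}$$

When the fourth moments are finite, we have the stronger bound

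$$P_H^\delta\ge\prod_{i=1}^Nc\Big(1-\frac{r^2}{(1-p_i)^2\sigma_i}\Big)^2K_i. \tag{6.2}$$

*Proof.* See Appendix A.2.

For common priors, the constant is unnecessary.

**Corollary 6.2 (Symmetric Unimodal Priors).** Suppose Assumption 6.1 holds and each $\mu_i$ has a density that is symmetric about $\mu_0$ and has convex superlevel sets. Then (1.1) holds.

*Proof.* See Appendix A.3.

## 7 Counterexample

In general, the constant cannot be raised.

**Theorem 7.1 (Optimality of the Constant).** For every $\kappa>c$ and $\delta\in(0,1]$, there is a bounded scalar model satisfying Assumption 6.1 with

$$P_H^\delta<\prod_{i=1}^N(\kappa P_iK_i).$$

For $\kappa=1$, one can take $N=40$. Thus (1.1) is false.

*Proof.* See Appendix A.4.

**Remark 7.1.** The proof in [1] first multiplies the probabilities that $A^*(X)$ is near $\mu_0$ and that $\mu_i$ is far from $\mu_0$. It then multiplies the probabilities of the $N$ events $A^*(X)\notin U_i^\delta$. Independence of the means justifies neither step, since $A^*(X)$ depends on all of them.

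**Remark 7.2.** One might read the undefined factor in [1] as a fixed positive multiple $\kappa P_i$. By Theorems 6.1 and 7.1, the statement is then true exactly when $\kappa\le c$. The proof in [1] also uses $(\sum_jp_j^2)(\sum_j\sigma_j)$ in place of $d^2$. This quantity is at least $\min_j\sigma_j$, so with that substitution no model satisfies the hypothesis.

## 8 Conclusion

Symmetry alone shows that an optimal estimator can hallucinate (Section 5). Counting by spread shows how often it must (Section 6), and gives the optimal constant per state (Section 7).

**Limitations.** Like (1.1), our bound is a product and may be exponentially small in $N$. It concerns the point estimate $A^*(X)$ and says nothing about samples from a learned distribution.

**Implications and Future Work.** Inequality (A.3) below reduces the joint hallucination event to one small-ball probability per state. Better small-ball estimates for particular priors therefore improve the bound at once. Dependent means remain to be treated.

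# Appendix

## A Proofs of Main Text

### A.1 Proofs of Theorem 5.1 and Corollary 5.2

**Proof of Theorem 5.1.** Choose cubes $C_1,\dots,C_N$ of volume $1/4$ that miss $B(0,R)$. Given $Z_i$, let the target be uniform on $a_0+(C_i\cup-C_i)$. Each conditional law is symmetric about $a_0$, so $A^*(X)=a_0$. A convex set missing the origin is disjoint from its reflection, so $f_i=2>\delta$ on its support. By construction, $f_i=0$ on $B(a_0,R)$. Moving the cubes outward gives infinitely many laws. ∎

**Proof of Corollary 5.2.** For (1), take $R=\epsilon$. For (2), use the construction at each input. For (3), take $a_0=\hat A(X)$ and $R=L\max_i\|h_i\|$, so that every $\hat A(X+h_i)$ lies in $B(a_0,R)$.

For (4), take $N=2$ and let the target equal the basis vector $e_i$ in state $Z_i$. By Gibbs' inequality, the minimizer is $p_1e_1+p_2e_2$. For every $p_1\in(0,1)$, it has mass zero under both states. ∎

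### A.2 Proof of Theorem 6.1

Suppose that all $p_i<1$; Step 1 below verifies this. Put $\rho_i:=r/(1-p_i)$. Call a tuple $(y_1,\dots,y_N)$ *separated* if

$$\Big\|y_i-\sum_jp_jy_j\Big\|>r\qquad\text{for all }i.$$

If $(\mu_1,\dots,\mu_N)$ is separated, then $A^*$ $\delta$-hallucinates. We first count separated tuples.

**Lemma A.1 (Counting).** For each $i$, let $y_i(1),\dots,y_i(n)$ be a list of vectors, with repetitions allowed. Suppose that every closed ball of radius $\rho_i$ misses at least $k_i$ entries of list $i$. Then $(y_1(x_1),\dots,y_N(x_N))$ is separated for at least $\prod_ik_i$ points $x\in[n]^N$.

*Proof.* Suppose not. The real polynomials of degree less than $k_i$ in each variable $x_i$ form a space of dimension $\prod_ik_i$. So some nonzero member $g$ vanishes at every $x$ that gives a separated tuple. Since $k_i\le n$, it does not vanish on all of $[n]^N$.

Among grid points with $g(x)\ne0$, choose one that maximizes the spread

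$$V:=\sum_{j<l}p_jp_l\|y_j-y_l\|^2,\qquad y_j:=y_j(x_j).$$

Its tuple violates separation at some index $i$. With $s:=\sum_{j\ne i}p_jy_j/(1-p_i)$, we have

$$y_i-\sum_jp_jy_j=(1-p_i)(y_i-s),\qquad V=p_i(1-p_i)\|y_i-s\|^2+(\text{terms free of }y_i).$$

The first identity gives $y_i\in B(s,\rho_i)$. At least $k_i$ entries of list $i$ lie outside this ball. By the second identity, switching $x_i$ to any of them strictly increases $V$, and so gives a zero of $g$.

On this line, $g$ has degree less than $k_i$ and at least $k_i$ zeros. It vanishes on the whole line, contradicting $g(x)\ne0$. ∎

Next we bound the mass outside a ball. Let $Y$ have law $\nu$ and finite fourth moment. Put $v:=\mathbb E\|Y-\mathbb EY\|^2$ and

$$\Phi_\rho(\nu):=\frac{(v-\rho^2)_+^2}{\mathbb E\|Y-\mathbb EY\|^4},$$

with $\Phi_\rho(\nu):=0$ if $v=0$.

**Lemma A.2 (Mass Outside Any Ball).** For all $s$ and all $\rho\ge0$, we have $\Pr[\|Y-s\|>\rho]\ge c\,\Phi_\rho(\nu)$.

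*Proof.* We may assume $v>\rho^2$. Translate and rescale so that $\mathbb EY=0$ and $v=1$. Put $u:=\operatorname{sd}(\|Y\|^2)$, so that $\Phi_\rho(\nu)=(1-\rho^2)^2/(1+u^2)$.

Let $t:=\|s\|$ and $T:=\|Y-s\|^2=\|Y\|^2-2\langle s,Y\rangle+t^2$. Then $\mathbb ET=1+t^2\ge1$, and the triangle inequality in $L^2$ gives $\operatorname{sd}(T)\le u+2t$. With $\lambda:=\operatorname{sd}(T)/\mathbb ET$, inequality (3.1) yields

$$\Pr[T>\rho^2]\ge\Pr[T>\rho^2\,\mathbb ET]\ge\frac{(1-\rho^2)^2}{1+\lambda^2}.$$

It remains to check that $1+u^2\ge c(1+\lambda^2)$. For $\lambda\le1$, this follows from $2c<1$. For $\lambda>1$, we have $u\ge\lambda(1+t^2)-2t\ge\lambda-\lambda^{-1}>0$, and therefore

$$1+u^2-c(1+\lambda^2)\ge(1-c)\lambda^2-(1+c)+\lambda^{-2}=\big((\sqrt3-1)\lambda-\lambda^{-1}\big)^2\ge0.\qquad∎$$

**Proof of Theorem 6.1.**

*Step 1: The hypothesis.* Take $\alpha$ attaining $P_i$, and put $w:=\alpha d+r\le\sqrt{\sigma_i}$. Then $p_iw\le p_i\sqrt{\sigma_i}\le d<\alpha d$, so $(1-p_i)w>r$. Hence $p_i<1$ and $\rho_i<w$. This gives

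$$\rho_i^2<\sigma_i\qquad\text{and}\qquad(1-\rho_i^2/\sigma_i)^2>(1-\theta_i(\alpha))^2\ge P_i. \tag{A.1}$$

*Step 2: Sampling.* Assume finite fourth moments. For each $i$, draw copies $y_i(1),y_i(2),\dots$ of $\mu_i$, with all draws independent. Let $\nu_{i,n}$ be the empirical law of the first $n$ copies. Let $F_n$ be the fraction of points of $[n]^N$ that give separated tuples.

Each grid point gives a copy of $(\mu_1,\dots,\mu_N)$. So for every $n$, $\mathbb EF_n$ is the probability that this tuple is separated. Applying Lemma A.2 to the empirical laws and then Lemma A.1, we get

$$F_n\ge\prod_ic\,\Phi_{\rho_i}(\nu_{i,n}).$$

By the strong law of large numbers, all empirical moments of order at most four converge almost surely. Fatou's lemma gives

$$P_H^\delta\ge\Pr[(\mu_1,\dots,\mu_N)\text{ is separated}]\ge\prod_ic\,(1-\rho_i^2/\sigma_i)^2K_i. \tag{A.2}$$

This is (6.2). Together with (A.1), it implies (6.1).

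*Step 3: Infinite fourth moments.* If some $K_i=0$, then (6.1) says only that $P_H^\delta>0$. Condition on $\|\mu_j\|\le M$ for all $j$. For large $M$, this event has positive probability, and the conditioned vectors are independent and bounded, with variances above $\rho_j^2$. The second inequality in (A.2) uses nothing more, so separation has positive probability. ∎

### A.3 Proof of Corollary 6.2

Only this corollary uses the following two classical results.

- **Uniform law of large numbers for balls [10, 11].** For any law $\nu$ on $\mathbb R^{d_a}$, the empirical laws $\nu_n$ of independent samples satisfy $\sup_B|\nu_n(B)-\nu(B)|\to0$ almost surely. The supremum runs over closed balls.
- **Anderson's inequality [12].** Suppose $Y$ has a density that is symmetric about $\mu_0$ and has convex superlevel sets. Then $\Pr[Y\in B(s,\rho)]\le\Pr[Y\in B(\mu_0,\rho)]$ for all $s$ and $\rho$.

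*Proof.* By Step 3 above, we may assume finite fourth moments. In Step 2, Lemma A.1 gives $F_n\ge\prod_i\inf_s\big(1-\nu_{i,n}(B(s,\rho_i))\big)$. The uniform law and Fatou's lemma yield

$$P_H^\delta\ge\prod_{i=1}^N\inf_s\Pr[\|\mu_i-s\|>\rho_i]. \tag{A.3}$$

So far we have not used the shape of the priors. By Anderson's inequality, each infimum is attained at $s=\mu_0$. By (3.1) and (A.1), it is at least $(1-\rho_i^2/\sigma_i)^2K_i>P_iK_i$. ∎

### A.4 Proof of Theorem 7.1

Two heavy states allow hallucination only near one point $b$. Each of many light states then covers that point with constant probability.

*Construction.* Fix $b\ge100$ and an integer $m\ge1$, and put $N=m+2$. Set

$$\varepsilon=\frac1{2b+2},\qquad\eta=\frac1{20b},\qquad q=1-\frac1{\sqrt3},\qquad\gamma=\frac{1-q}{q}=\frac{1+\sqrt3}2.$$

Take independent centered means with the following laws.

| States | Weight $p_i$ | Law of $\mu_i$ | Variance $\sigma_i$ |
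|---|---|---|---|
| $i=1,2$ | $(1-\eta)/2$ | $2b+1$ with probability $\varepsilon$, otherwise $-1$ | $2b+1$ |
| $i\ge3$ | $\eta/m$ | $-\gamma b$ with probability $q$, otherwise $b$ | $\gamma b^2$ |

Given $Z_i$, let the target be uniform on $[\mu_i-\frac14,\mu_i+\frac14]$. Its density is $2$, so this interval is $U_i^\delta$ and $r=\frac14$.

*Hallucination probability.* All means lie in $(-2b,3b)$, so

$$\Big|A^*(X)-\frac{\mu_1+\mu_2}2\Big|<5b\eta=\frac14.$$

If $\mu_1=\mu_2$, then $A^*(X)\in U_1^\delta$. Otherwise $(\mu_1+\mu_2)/2=b$, and hallucination requires $\mu_i\ne b$ for all $i\ge3$. Hence

$$P_H^\delta\le2\varepsilon(1-\varepsilon)q^m.$$

*The factors $K_i$.* A two-point law with masses $z$ and $1-z$ has inverse kurtosis $z(1-z)/(1-3z(1-z))$. Thus $K_1=K_2\ge\varepsilon(1-\varepsilon)$. Since $1-3q(1-q)=2-\sqrt3$, we have $K_i=q/c$ for $i\ge3$.

*The factors $P_i$.* We have $d^2\le b+\frac12+\eta^2\gamma b^2\le1.01b$ and $r\le0.025\sqrt b$. So $(\alpha d+r)^2\le1.1\alpha^2b$ for all $\alpha\ge1$.

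- For $i\le2$, take $\alpha^2=6/5$. Then $\theta_i(\alpha)\le2/3$, so $P_i\ge1/54$.
- For $i\ge3$, take $\alpha^2=\sqrt b$. Then $\theta_i(\alpha)\le b^{-1/2}$, so $P_i\ge(1-b^{-1/2})^3$.

In particular, Assumption 6.1 holds.

*Comparison.* Combining these estimates gives

$$\frac{P_H^\delta}{\prod_i(\kappa P_iK_i)}\le\frac{2\cdot54^2}{\kappa^2\varepsilon(1-\varepsilon)}\left(\frac{c}{\kappa(1-b^{-1/2})^3}\right)^m.$$

Given $\kappa>c$, choose $b$ so that the quantity in parentheses is below $1$. The right side then tends to zero as $m\to\infty$. For $\kappa=1$, $b=100$ and $m=38$, it is less than $1.2\cdot10^6\cdot0.64^{38}<0.06$. ∎
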